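# A Weighted Homogeneous Trajectory for $P_*$ Complementarity Problems over Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider complementarity problems over a product of proper cones with a continuous Cartesian $P_*(\kappa)$ map, where $\kappa$ is known. We construct a trajectory of the Andersen–Ye homogeneous model that is bounded for every such problem. Its limit points give a maximally complementary solution if the problem is solvable, and a certificate if it is strongly infeasible. For continuously differentiable maps, a Newton method without a big-$\mathcal M$ constant has the same limiting behavior. Under a scaled Lipschitz condition with constant $\lambda$, it reduces the path parameter by a factor $\varepsilon$ in $O((1+\lambda)(1+\kappa)^{3/2}\sqrt\vartheta\log(1/\varepsilon))$ iterations, where $\vartheta$ is the barrier parameter. For Yoshise's model on the orthant, we show that solvability alone gives a bounded trajectory leading to solutions, but that this trajectory can be exponentially long.

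## 1 Introduction

Homogeneous models allow an interior point algorithm to start without a feasible point or a big-$\mathcal M$ constant. For monotone complementarity problems (CPs), the model of Andersen and Ye [1] has a bounded trajectory, recognizes solvability and strong infeasibility, and admits a polynomial iteration bound under a scaled Lipschitz condition. See [12, 13] for symmetric cones. Yoshise [11] approached $P_*$ CPs through a model with $n$ homogenizing variables. Its trajectory was shown to be bounded and to lead to solutions in two cases: the CP is strictly feasible (Theorem 4.6 there), or it is solvable and the homogenizing variables stay comparable (Theorem 4.4 there). Neither infeasibility detection nor an iteration bound was obtained.

In this article we carry the monotone theory over to $P_*(\kappa)$ CPs, with $\kappa$ known, over products of arbitrary proper cones. We keep the model of [1] and change its trajectory. The new trajectory and its algorithm have the following features.

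- **(a)** The trajectory exists and is bounded for every continuous $P_*(\kappa)$ map, with no feasibility assumption.
- **(b)** Its limit points give a maximally complementary solution whenever a solution exists.
- **(c)** They give a certificate, and a two-sided estimate of the distance to feasibility, whenever the CP is strongly infeasible.
- **(d)** For continuously differentiable maps, the algorithm inherits (b) and (c). Under a scaled Lipschitz condition, it halves the path parameter in $O((1+\lambda)(1+\kappa)^{3/2}\sqrt\vartheta)$ iterations. Here $\vartheta=n$ on the orthant, and $\lambda=0$ for affine maps.

We also remove the extra assumptions from the two theorems of [11], and explain why a different trajectory is needed for (a) and (d).

The closest earlier work is that of Zhao and Li [14, 15]. They combined Tikhonov regularization with the central path on the orthant, proved that the resulting path of a $P_*$ CP is bounded exactly when the CP is solvable, and gave a globally convergent algorithm. Cummins, Santamaria and O'Donoghue [2] regularize the central path of a homogeneous embedding of quadratic cone programs, which are monotone. Thus regularization itself is not new. Our contribution is a weight on the homogenizing variable that makes the regularized homogeneous system a contraction for nonmonotone maps. We need no $P_0$ property of the homogenized map.

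Polynomial bounds for nonmonotone nonlinear CPs are known from a strictly feasible start [3]. For $P_*(\kappa)$ linear CPs, the infeasible-start method of [5] takes $O((1+\kappa)^2n\log(1/\varepsilon))$ iterations from a point that dominates a solution. For rational linear CPs on the orthant, the big-$\mathcal M$ methods of [4, 8] depend on $\kappa$ more mildly than ours, and we do not improve on them. To our knowledge, (d) is the first polynomial bound for a homogeneous algorithm on $P_*(\kappa)$ CPs with $\kappa>0$.

## 2 Complementarity problems

Let $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_m\subset\Re^n$, where each $\mathcal K_i$ is a closed convex pointed cone with nonempty interior. Let $\mathcal K^*$ be the dual cone. The subscript $i$ denotes a block. For a continuous $f:\mathcal K\to\Re^n$ we consider

$$\text{(CP)}\qquad\text{Find }(y,v)\in\mathcal K\times\mathcal K^*\quad\text{s.t. } v=f(y),\ y^Tv=0 .$$

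The standard problem has $\mathcal K=\Re^n_+$ and $m=n$. Put
$$\Delta:=\inf\{\|v-f(y)\|:\ y\in\mathcal K,\ v\in\mathcal K^*\}.$$
The CP is *strongly infeasible* if $\Delta>0$. A solution $(y^*,v^*)$ is *maximally complementary* if, for every solution $(\hat y,\hat v)$, there is $c>0$ with $y^*-c\hat y\in\mathcal K$ and $v^*-c\hat v\in\mathcal K^*$. On the orthant this means that both supports are maximal.

We write $[a]_\pm:=\max\{\pm a,0\}$ and $\chi:=1+4\kappa$. The following block version of the $P_*(\kappa)$ property of [4] was used for linear maps in [6].

**Definition 2.1** *Let $\kappa\ge0$.*

**(i)** *$f$ is a (Cartesian) $P_*(\kappa)$ function if, for all $y,y'\in\mathcal K$, the products $p_i:=(y_i-y_i')^T(f_i(y)-f_i(y'))$ satisfy $\chi\sum_i[p_i]_+\ge\sum_i[p_i]_-$.*

**(ii)** *A point $x^*\in\mathcal K$ is an infeasibility certificate with margin $c>0$ if*
$$\chi\sum_i[x_i^{*T}f_i(z)]_-\ \ge\ \sum_i[x_i^{*T}f_i(z)]_++c\qquad\text{for all }z\in\mathcal K .$$

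A certificate proves strong infeasibility. Indeed, $[x_i^{*T}f_i(z)]_-\le\|x_i^*\|\,\|v_i-f_i(z)\|$ for $v\in\mathcal K^*$, so $c\le\chi\|x^*\|\Delta$. For $\kappa=0$ the condition is the Farkas inequality $x^{*T}f(z)\le-c$.

Let $F(y)=\sum_iF_i(y_i)$, where $F_i$ is a $\vartheta_i$-logarithmically homogeneous self-concordant barrier for $\mathcal K_i$. Let $\vartheta:=\sum_i\vartheta_i\ge1$. On the orthant we take $F(y)=-\sum_i\log y_i$ unless stated otherwise. Put $\|d\|_y:=(d^T\nabla^2F(y)d)^{1/2}$, with dual norm $\|\cdot\|_y^*$. The following standard facts [10, Chapter 2] hold for $y\in\operatorname{int}\mathcal K$, and also for each block.

- **(B1)** $\nabla F(ty)=\nabla F(y)/t$ for $t>0$, and $-y^T\nabla F(y)=\|y\|_y^2=(\|\nabla F(y)\|_y^*)^2=\vartheta$.
- **(B2)** $\|z\|_y\le-z^T\nabla F(y)$ for $z\in\mathcal K$. Also, $y+d\in\mathcal K$ if $\|d\|_y\le1$.
- **(B3)** If $\|d\|_y\le\delta<1$, then $y+d\in\operatorname{int}\mathcal K$ and
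$$(1-\delta)^2\nabla^2F(y)\preceq\nabla^2F(y+d)\preceq(1-\delta)^{-2}\nabla^2F(y),$$
$$\|\nabla F(y+d)-\nabla F(y)-\nabla^2F(y)d\|_y^*\le\delta^2/(1-\delta).$$

Let $e$ be the minimizer of $F(y)+\|y\|^2/2$. Then $-\nabla F(e)=e$ and $\|e\|^2=\vartheta$. By (B2), $\|e\|_y\le c$ implies $y\in e/c+\mathcal K$. This gives one more fact.

- **(B4)** A bounded subset of $\operatorname{int}\mathcal K$ on which $\|e\|_y$ is bounded has compact closure in $\operatorname{int}\mathcal K$.

In the next three lemmas, $f$ is a continuous $P_*(\kappa)$ function.

**Lemma 2.2** *Let $p_i$ be as in Definition 2.1, or let $p_i=d_i^T(\nabla f(y)d)_i$ at an interior point where $f$ is differentiable. If $p_i\le A_i-B_i$ with $A_i,B_i\ge0$, then $\sum_iB_i\le\chi\sum_iA_i$.*

*Proof.* The defining inequality passes to derivatives by taking difference quotients. Since $[p_i]_+\le A_i$, it gives
$$0\le\sum_i p_i+4\kappa\sum_i[p_i]_+\le\chi\sum_iA_i-\sum_iB_i.\qquad∎$$

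**Lemma 2.3** *Let $\theta>0$ and $(y,v),(\hat y,\hat v)\in\mathcal K\times\mathcal K^*$. Suppose that $v=f(y)+\theta(y-h)$ for some $h\in\Re^n$, and put $w:=h+(\hat v-f(\hat y))/\theta$. Then*
$$\hat y^Tv+y^T\hat v+\theta\Big\|y-\frac{\hat y+w}2\Big\|^2\le\chi\Big(y^Tv+\hat y^T\hat v+\frac\theta4\|\hat y-w\|^2\Big),\tag1$$
$$\|y\|\le\sqrt\chi\,\Big(\|\hat y\|+\|w\|+\sqrt{y^Tv/\theta}+\sqrt{\hat y^T\hat v/\theta}\Big).\tag2$$

*Proof.* We have $f(y)-f(\hat y)=v-\hat v-\theta(y-w)$. Completing the square gives $p_i=A_i-B_i$, where
$$A_i=y_i^Tv_i+\hat y_i^T\hat v_i+\tfrac\theta4\|\hat y_i-w_i\|^2,\qquad B_i=\hat y_i^Tv_i+y_i^T\hat v_i+\theta\|y_i-\tfrac12(\hat y_i+w_i)\|^2 .$$
Lemma 2.2 yields (1). Then (2) follows by taking square roots and using the triangle inequality. ∎

**Lemma 2.4** *For $\theta,\rho>0$, the equation $f(y)+\theta y+\theta\rho^2\nabla F(y)=0$ has a unique solution $Y(\theta,\rho)\in\operatorname{int}\mathcal K$. Moreover,*
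$$\|Y(\theta,\rho)-Y(\theta,\rho')\|\le\sqrt{\chi\vartheta}\,|\rho-\rho'| .$$

*Proof.* Replace $f$ by the $P_*(\kappa)$ function $tf$, where $t\in[0,1]$. If $y$ solves the resulting equation, then $v:=-\theta\rho^2\nabla F(y)$ lies in $\mathcal K^*$ and $y^Tv=\theta\rho^2\vartheta$. Apply (1) with $h=0$ and $(\hat y,\hat v)=(e,0)$. It bounds $\|y\|$ and $e^Tv\ge\theta\rho^2\|e\|_y$ uniformly in $t$. By (B4), all solutions lie in one compact subset of $\operatorname{int}\mathcal K$. At $t=0$ the only solution is $\rho e$, and the Jacobian there is positive definite. Homotopy invariance of the Brouwer degree gives a solution at $t=1$.

Now let $y$ and $y'$ be solutions for $\rho$ and $\rho'$. Put $a_i:=-y_i'^T\nabla F_i(y_i)$ and $a_i':=-y_i^T\nabla F_i(y_i')$. Monotonicity of $\nabla F_i$ at the points $y_i/\rho$ and $y_i'/\rho'$, together with (B1), gives $\rho^2a_i+\rho'^2a_i'\ge2\rho\rho'\vartheta_i$. Hence
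$$p_i/\theta=(\rho^2+\rho'^2)\vartheta_i-\rho^2a_i-\rho'^2a_i'-\|y_i-y_i'\|^2\le\vartheta_i(\rho-\rho')^2-\|y_i-y_i'\|^2 .$$
Lemma 2.2 gives the Lipschitz bound. Taking $\rho=\rho'$ gives uniqueness. ∎

## 3 A weighted homogeneous model

The model of [1], written over $\mathcal K$, is

$$\text{(HCP)}\qquad s=\tau f(x/\tau),\quad\sigma=-x^Tf(x/\tau),\quad(x,s)\in\mathcal K\times\mathcal K^*,\quad\tau,\sigma\ge0 .$$

An *asymptotic solution* is a limit of points that satisfy the cone constraints, have $\tau>0$, and whose residuals in the two equations tend to zero. Every such limit satisfies $x^Ts+\tau\sigma=0$.

Fix a weight $\omega>0$ and put $N:=\vartheta+\omega$. For $\theta>0$ we introduce the following system in $x\in\operatorname{int}\mathcal K$, $\tau>0$, $s$ and $\sigma$:
$$\begin{aligned}s-\tau f(x/\tau)&=\theta x,&\qquad s&=-\theta\nabla F(x),\\ \sigma+x^Tf(x/\tau)&=\theta\omega\tau,&\tau\sigma&=\theta\omega .\end{aligned}\tag3$$
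It differs from the central path of [1] in two ways. The residual follows the current point instead of a fixed direction, and the pair $(\tau,\sigma)$ has weight $\omega$. Define
$$\rho(y):=\sqrt{\frac{\omega+\|y\|^2}N},\qquad\Phi(y,\theta):=\frac{f(y)}\theta+y+\rho(y)^2\nabla F(y).$$
The function $\rho$ is $N^{-1/2}$-Lipschitz. It satisfies $\rho\ge\sqrt{\omega/N}$ and $\|y\|\le\sqrt N\rho(y)$.

**Lemma 3.1** *The solutions of (3) are exactly the points*
$$(x,\tau,s,\sigma)=(y/\rho,\ 1/\rho,\ v/\rho,\ \omega\theta\rho),$$
*where $\Phi(y,\theta)=0$, $\rho=\rho(y)$ and $v=f(y)+\theta y$.*

*Proof.* Multiply the two left equations by $x^T$ and $\tau$, and add them. This gives $x^Ts+\tau\sigma=\theta(\|x\|^2+\omega\tau^2)$. The right equations give $x^Ts+\tau\sigma=\theta N$. So, given the other three equations, the lower left one is equivalent to
$$\|x\|^2+\omega\tau^2=N .\tag4$$
With $y=x/\tau$, equation (4) says $\tau=1/\rho(y)$. By (B1), the two upper equations then reduce to $s=v/\rho$ and $\Phi(y,\theta)=0$. ∎

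To measure proximity, put $\rho=\rho(y)$ and $H=H(y):=I+\rho^2\nabla^2F(y)$, which is block diagonal. Define
$$|d|_y:=\rho^{-1}(d^THd)^{1/2},\qquad|\xi|_y^*:=\rho^{-1}(\xi^TH^{-1}\xi)^{1/2}.$$
Then
$$|d|_y^2=\|d\|^2/\rho^2+\|d\|_y^2,\qquad|\xi|_y^*\le\min\{\|\xi\|/\rho,\ \|\xi\|_y^*/\rho^2\}.\tag5$$
For $\beta\in[0,1)$, let
$$\mathcal N(\beta):=\{(y,\theta):\ y\in\operatorname{int}\mathcal K,\ \theta>0,\ |\Phi(y,\theta)|_y^*\le\beta\}.$$
With each of its points we associate
$$h:=H^{-1}\Phi(y,\theta),\qquad v:=f(y)+\theta(y-h).\tag6$$

**Lemma 3.2** *If $(y,\theta)\in\mathcal N(\beta)$, then*
$$\|h\|\le\beta\rho,\qquad y^Tv\le(1+\beta)\theta\rho^2\vartheta,\qquad z^Tv\ge(1-\beta)\theta\rho^2\|z\|_y\quad(z\in\mathcal K).$$
*In particular, $v\in\mathcal K^*$.*

*Proof.* Since $|h|_y\le\beta$, (5) gives $\|h\|\le\beta\rho$ and $\|h\|_y\le\beta$. From $\Phi=h+\rho^2\nabla^2F(y)h$ we obtain $v=\theta\rho^2(\nabla^2F(y)h-\nabla F(y))$. Now use (B1), (B2) and the Cauchy–Schwarz inequality. ∎

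## 4 Main results

We state the results here and prove them in Section 5.

**Assumption 4.1** **(i)** *$f$ is a continuous $P_*(\kappa)$ function on $\mathcal K$.* **(ii)** *$\omega>4\kappa\vartheta$, that is, $g:=\sqrt N-\sqrt{\chi\vartheta}>0$.*

**Theorem 4.2** *Suppose that Assumption 4.1 holds.*

**(i)** *For every $\theta>0$, system (3) has a unique solution, which is continuous in $\theta$. This trajectory is bounded for $\theta\in(0,1]$. Every limit point $(x^*,\tau^*,s^*,\sigma^*)$ as $\theta\to0$ is an asymptotic solution of (HCP) and satisfies (4).*

**(ii)** *If (CP) has a solution $(\hat y,\hat v)$, then*
$$\tau(\theta)\ge\frac g{\sqrt\omega+\sqrt\chi\,\|\hat y\|}\qquad\text{for all }\theta>0,$$
*and $(x^*/\tau^*,s^*/\tau^*)$ is a maximally complementary solution for every limit point. If (CP) has no solution, then $\tau(\theta)\to0$.*

**(iii)** *Every limit point satisfies*
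$$\Delta/\sqrt N\le\sigma^*/\omega\le\sqrt\chi\,\Delta/g .$$
*If $\Delta>0$, then $x^*$ is an infeasibility certificate with margin $g^2\sigma^*/\omega$.*

Thus $\tau^*>0$ exactly when (CP) is solvable, and $\sigma^*>0$ exactly when it is strongly infeasible.

The condition on $\omega$ is nearly sharp. On $\Re^n_+$ with $n\ge2$, let $f_1(y)=-\chi\sum_{j\ge2}y_j$ and $f_j(y)=y_1$ for $j\ge2$. This is a $P_*(\kappa)$ function, because $p_1+\chi\sum_{j\ge2}p_j=0$. The equation $\Phi=0$ reads $y_if_i(y)=\theta(\rho^2-y_i^2)$. It forces $y_1>\rho$, and hence $y_j<\theta\rho$ for $j\ge2$. Therefore
$$N\rho^2>y_1^2=\rho^2+\chi\sum_{j\ge2}(\rho^2-y_j^2)>\rho^2\big(1+\chi(n-1)(1-\theta^2)\big).$$
So if $\omega<4\kappa(n-1)$, system (3) has no solution for small $\theta$.

We next return to the model of [11]. For $a,a',b,b'\in\Re^n_{++}$ and $y_i:=x_i/t_i$, its trajectory consists of the positive solutions of
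$$x_is_i=\theta a_i,\quad t_iu_i=\theta a_i',\quad s_i=t_if_i(y)+\theta b_i,\quad u_i=-x_if_i(y)+\theta b_i' .\tag7$$

**Theorem 4.3** *Let $f$ be a continuous $P_*(\kappa)$ function on $\Re^n_+$.*

**(i)** *For every $\theta>0$, system (7) has a unique positive solution, which is continuous in $\theta$. The part $(x,t,u)$ is bounded for $\theta\in(0,1]$.*

**(ii)** *If (CP) is solvable, the whole trajectory is bounded for $\theta\in(0,1]$. Every limit point as $\theta\to0$ has $t^*>0$, and $(x_i^*/t_i^*,s_i^*/t_i^*)_{i=1}^n$ is a maximally complementary solution. If (CP) is not solvable, then $\min_it_i\to0$.*

**(iii)** *As $\theta\to0$, we have $u\to0$ if $\Delta=0$, and $\liminf\|u\|>0$ if $\Delta>0$.*

Hence Assumption 4.3 of [11] is unnecessary, and strict feasibility can be weakened to solvability, which is also necessary. The proof reduces (7) to a regularized path of the type studied in [14], so the boundedness in (ii) is close in substance to that work.

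The trajectory (7) has two defects. First, $s$ can be unbounded when the CP is infeasible; an example is given in Section 5.3. Second, it can be exponentially long, whereas (3), with a suitable weight, cannot.

**Theorem 4.4** **(i)** *Suppose that Assumption 4.1(i) holds, that $f$ is continuously differentiable on $\operatorname{int}\mathcal K$, and that $N=256\chi\vartheta$. Then the curve $y(\theta)=x(\theta)/\tau(\theta)$ of (3) is differentiable, and $\|\theta y'(\theta)\|_{y(\theta)}\le20\chi\sqrt\vartheta$.*

**(ii)** *For every $n\ge2$ there is a strongly monotone affine $f$ on $\Re^n_+$, with rational coefficients of $O(n)$ bits each, that has the following property. Along (7) with $a=a'=b=b'=e$, some $\log y_i$ has total variation at least $2^{n-1}$ over $\theta\in[\frac12,1]$.*

We now give the algorithm. Set
$$N=256\chi\vartheta,\qquad\beta=\frac1{32\chi},\qquad\eta=\frac\beta{4\sqrt N},\qquad y^0=e,\qquad\theta_0=1+\frac{\|f(e)\|}\beta .$$
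At iteration $k$, solve
$$\big(\nabla f(y^k)/\theta_k+H(y^k)\big)d=-\Phi(y^k,\theta_k).\tag8$$
Take the first $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ for which
$$(y^{k+1},\theta_{k+1}):=\big(y^k+\alpha_kd,\ \theta_k/(1+\alpha_k\eta)\big)\in\mathcal N(\beta).$$
Write $\rho_k:=\rho(y^k)$, and let $v^k$ be given by (6). The next condition is needed only for the iteration bound.

**Assumption 4.5** *There is $\lambda\ge0$ such that, whenever $y\in\operatorname{int}\mathcal K$ and $\|d\|_y\le\frac12$,*
$$\|f(y+d)-f(y)-\nabla f(y)d\|_y^*\le\lambda\chi\sum_i[d_i^T(\nabla f(y)d)_i]_+ .$$

Affine maps satisfy this with $\lambda=0$. For monotone maps on the orthant, it follows from the scaled Lipschitz condition of [1].

It also covers nonlinear nonmonotone maps. For example, take $f(y)=My+q+(y_1^3,\dots,y_n^3)$ on $\Re^n_+$, where $M$ is a $P_*(\kappa)$ matrix. The left side is at most $\frac76\sum_i3y_i^2d_i^2$. Lemma 2.2, applied to $M$, bounds $\sum_i3y_i^2d_i^2$ by $\chi\sum_i[d_i(\nabla f(y)d)_i]_+$. So $\lambda=\frac76$ works.

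**Theorem 4.6** *Suppose that Assumption 4.1(i) holds and that $f$ is continuously differentiable on $\operatorname{int}\mathcal K$.*

**(i)** *The algorithm is well defined, and $\theta_k\to0$.*

**(ii)** *If (CP) is solvable, then $\{(y^k,v^k)\}$ is bounded and every limit point is a maximally complementary solution. Otherwise $\rho_k\to\infty$.*

**(iii)** *If $\Delta=0$, then $\theta_k\rho_k\to0$. If $\Delta>0$, then $\liminf\theta_k\rho_k>0$, and every limit point of the bounded sequence $\{y^k/\rho_k\}$ is an infeasibility certificate.*

**(iv)** *Under Assumption 4.5,*
$$\theta_k\le\theta_0\big(1+\eta\min\{1,8/\lambda\}\big)^{-k},$$
*with $8/0=\infty$. For any $\varepsilon\in(0,1)$ and $R\ge0$, within*
$$O\Big((1+\lambda)(1+\kappa)^{3/2}\sqrt\vartheta\,\log\frac{\chi\vartheta(1+\|f(e)\|)(2+R)}\varepsilon\Big)$$
*iterations, one of the following occurs:*

- *$(y^k,v^k)\in\mathcal K\times\mathcal K^*$ satisfies $\|v^k-f(y^k)\|\le\varepsilon$ and $(y^k)^Tv^k\le\varepsilon$;*
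- *$\rho_k>2+R$, which proves that (CP) has no solution with $\|y\|\le R$.*

The iterates depend on neither $R$ nor $\lambda$.

## 5 Proofs of the main results

### 5.1 The trajectory

One proposition covers both the trajectory, where $\beta=0$, and the iterates.

**Proposition 5.1** *Suppose that Assumption 4.1(i) holds, that $\beta\in[0,1)$, and that*
$$g_\beta:=\sqrt N-\sqrt{(1+\beta)\chi\vartheta}-\beta\sqrt\chi>0 .$$

**(i)** *For $(y,\theta)\in\mathcal N(\beta)$ and $(\hat y,\hat v)\in\mathcal K\times\mathcal K^*$,*
$$g_\beta\,\rho\le\sqrt\omega+\sqrt\chi\Big(\|\hat y\|+\|\hat v-f(\hat y)\|/\theta+\sqrt{\hat y^T\hat v/\theta}\Big).\tag9$$

**(ii)** *Let $0<\theta'\le\bar\theta$. The quantities $\theta\rho$ and $v/\rho$ are bounded on $\mathcal N(\beta)\cap\{\theta\le\bar\theta\}$. The set $\mathcal N(\beta)\cap\{\theta'\le\theta\le\bar\theta\}$ is compact.*

*In (iii) and (iv), let $(y^k,\theta_k)\in\mathcal N(\beta)$ with $\theta_k\to0$.*

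**(iii)** *If (CP) is solvable, then $\{(y^k,v^k)\}$ is bounded and its limit points are maximally complementary solutions. Otherwise $\rho_k\to\infty$.*

**(iv)** *If $\theta_k\rho_k\to\nu$ and $y^k/\rho_k\to x^*$, then*
$$\Delta/(\sqrt N+\beta)\le\nu\le\sqrt\chi\,\Delta/g_\beta .$$
*If moreover $\Delta>0$, then $x^*$ is an infeasibility certificate with margin $g_\beta^2\nu$.*

*Proof.* (i) Insert the bounds of Lemma 3.2 into (2), and use $\sqrt N\rho\le\sqrt\omega+\|y\|$.

(ii) Inequality (9) with $(\hat y,\hat v)=(e,0)$ bounds $\theta\rho$. The products for the pair $y,e$ satisfy
$$p_i\le y_i^Tv_i+\|y_i-e_i\|\,\|\theta(y_i-h_i)+f_i(e)\|-e_i^Tv_i .$$
By Lemma 2.2,
$$e^Tv\le\chi\big(y^Tv+\|y-e\|(\theta\|y-h\|+\|f(e)\|)\big).$$
Lemma 3.2 and the bounds $\|y\|\le\sqrt N\rho$ and $\rho\ge\sqrt{\omega/N}$ show that $e^Tv/\rho$ is bounded. Since $e\in\operatorname{int}\mathcal K$ and $v\in\mathcal K^*$, so is $v/\rho$.

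If also $\theta\ge\theta'$, then $\rho$, $y$ and $v$ are bounded. By Lemma 3.2, so is $\|e\|_y$. Compactness follows from (B4) and the continuity of $\Phi$ and $H$.

(iii) We have
$$\|v-f(y)\|\le(\sqrt N+\beta)\theta\rho,\qquad y^Tv\le2\vartheta\theta\rho^2 .\tag{10}$$
So along any subsequence on which $\rho_k$ is bounded, $(y^k,v^k)$ is bounded and its limit points solve (CP). This proves the last assertion.

If $(\hat y,\hat v)$ is a solution, then (9) bounds $\rho_k$. Inequality (1) then gives a constant $c$, independent of $k$, with
$$\hat y^Tv+y^T\hat v\le c(1-\beta)\theta\rho^2 .$$
By Lemma 3.2, $\|\hat y\|_y\le c$, and so $y-\hat y/c\in\mathcal K$. For nonzero $z\in\mathcal K$, we have $y-z/\|z\|_y\in\mathcal K$. Therefore
$$z^T\hat v\le\|z\|_y\,y^T\hat v\le c(1-\beta)\theta\rho^2\|z\|_y\le c\,z^Tv .$$
Thus $v-\hat v/c\in\mathcal K^*$. Both inclusions persist in the limit.

(iv) The lower bound follows from (10). For the upper bound, multiply (9) by $\theta_k$, let $k\to\infty$, and take the infimum over $(\hat y,\hat v)$.

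Let $\Delta>0$. Then $\nu>0$, so $\rho_k\to\infty$ and $\|x^*\|=\sqrt N$. Fix $z\in\mathcal K$. For the pair $y,z$,
$$p_i=(y_i-z_i)^T\big(v_i-\theta(y_i-h_i)-f_i(z)\big).$$
Here $z_i^Tv_i\ge0$, and $\theta(y-h)$ is bounded. Hence $p_i\le A_i-B_i$ with
$$A_i=y_i^Tv_i+\tfrac\theta4\|h_i\|^2+[y_i^Tf_i(z)]_-+C,\qquad B_i=\theta\|y_i-\tfrac12h_i\|^2+[y_i^Tf_i(z)]_+,$$
where $C\ge0$ does not depend on $k$. Apply Lemma 2.2, divide by $\rho_k$, and pass to the limit:
$$\sum_i[x_i^{*T}f_i(z)]_++\nu\Big(\sqrt N-\frac\beta2\Big)^2\le\chi\sum_i[x_i^{*T}f_i(z)]_-+\nu\chi\Big((1+\beta)\vartheta+\frac{\beta^2}4\Big).$$
Finally, $\sqrt N-\beta/2\ge g_\beta+\sqrt{(1+\beta)\chi\vartheta}+\beta\sqrt\chi/2$. Squaring this inequality gives the stated margin. ∎

*Proof of Theorem 4.2.* Fix $\theta$. By Lemma 2.4, the map $r\mapsto\rho(Y(\theta,r))$ is a contraction of $[\sqrt{\omega/N},\infty)$ with constant $\sqrt{\chi\vartheta/N}<1$. Its fixed points correspond to the zeros of $\Phi(\cdot,\theta)$. By Lemma 3.1, system (3) therefore has exactly one solution.

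Apply Proposition 5.1 with $\beta=0$, so that $g_\beta=g$. The compactness in its part (ii), together with uniqueness, gives continuity in $\theta$. Equation (4) bounds $(x,\tau)$, and part (ii) bounds $s=v/\rho$ and $\sigma=\omega\theta\rho$. The residuals $\theta x$ and $\theta\omega\tau$ tend to zero. This proves (i).

Statement (ii) follows from (9) and Proposition 5.1(iii). Statement (iii) is Proposition 5.1(iv) with $\nu=\sigma^*/\omega$. ∎

### 5.2 The algorithm

In this subsection, $f$ is continuously differentiable on $\operatorname{int}\mathcal K$ and $N=256\chi\vartheta$. Put $G(y):=y+\rho(y)^2\nabla F(y)$. By (5) and (B1),
$$|G(y)|_y^*\le\sqrt N+\sqrt\vartheta\le\tfrac{17}{16}\sqrt N .\tag{11}$$

**Lemma 5.2** *For $y\in\operatorname{int}\mathcal K$ and $\theta>0$, the matrix $\nabla f(y)/\theta+H(y)$ is nonsingular. If it maps $d$ to $\xi$, then*
$$|d|_y\le\sqrt\chi\,|\xi|_y^*,\qquad\sum_i[d_i^T(\nabla f(y)d)_i]_+\le\tfrac14\theta\rho^2(|\xi|_y^*)^2 .$$

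*Proof.* Put $a_i:=(\xi_i^TH_i^{-1}\xi_i)^{1/2}$ and $b_i:=(d_i^TH_id_i)^{1/2}$. Then
$$d_i^T(\nabla f(y)d)_i/\theta\le a_ib_i-b_i^2\le\min\{a_i^2/4,\ (a_i^2-b_i^2)/2\}.$$
The first bound in the minimum gives the second assertion. The other, with Lemma 2.2, gives $\sum_i b_i^2\le\chi\sum_i a_i^2$. Taking $\xi=0$ shows nonsingularity. ∎

**Lemma 5.3** *Let $\beta$ and $\eta$ be as in the algorithm. Let $(y,\theta)\in\mathcal N(\beta)$, let $d$ solve (8) at this point, and let $\alpha\in(0,1]$. Then $y^+:=y+\alpha d\in\operatorname{int}\mathcal K$. If the remainder $R_f:=f(y^+)-f(y)-\alpha\nabla f(y)d$ satisfies*
$$\|R_f\|_y^*\le\theta\rho^2\alpha\beta/8,\tag{12}$$
*then $(y^+,\theta/(1+\alpha\eta))\in\mathcal N(\beta)$.*

*Proof.* By Lemma 5.2,
$$\delta:=\alpha|d|_y\le\alpha\sqrt\chi\,\beta\le\alpha/32 .$$
So (B3) applies. Also, $\rho_+:=\rho(y^+)$ satisfies $|\rho_+/\rho-1|\le\delta/\sqrt N$. With $R_F:=\nabla F(y^+)-\nabla F(y)-\alpha\nabla^2F(y)d$, equation (8) gives
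$$\Phi(y^+,\theta)=(1-\alpha)\Phi(y,\theta)+R_f/\theta+\rho^2R_F+(\rho_+^2-\rho^2)\nabla F(y^+).$$
By (5), (12), (B1) and (B3), the last three terms have $|\cdot|_y^*$-norms at most
$$\frac{\alpha\beta}8,\qquad\frac{\delta^2}{1-\delta}\le\frac{\alpha\beta}{31},\qquad\Big(2+\frac\delta{\sqrt N}\Big)\frac\delta{\sqrt N}\,\frac{\sqrt\vartheta}{1-\delta}\le\frac{\alpha\beta}7 ,$$
respectively. The last estimate uses $\delta\sqrt{\vartheta/N}\le\alpha\beta/16$. Hence $|\Phi(y^+,\theta)|_y^*\le(1-2\alpha/3)\beta$.

Next, (B3) gives
$$\rho_+^2H(y^+)\succeq(1-\delta/\sqrt N)^4(1-\delta)^2\rho^2H(y)\succeq(1-\alpha/16)^2\rho^2H(y).$$
It follows that
$$|\Phi(y^+,\theta)|_{y^+}^*\le\frac{1-2\alpha/3}{1-\alpha/16}\,\beta\le(1-\alpha/2)\beta .$$

Finally,
$$\Phi\big(y^+,\theta/(1+\alpha\eta)\big)=(1+\alpha\eta)\Phi(y^+,\theta)-\alpha\eta\,G(y^+).$$
By (11), its $|\cdot|_{y^+}^*$-norm is at most $(1-\alpha/2)\beta+2\alpha\eta\sqrt N=\beta$. ∎

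*Proof of Theorem 4.6.* The chosen parameters satisfy $g_\beta\ge14\sqrt{\chi\vartheta}=\frac78\sqrt N$, so Proposition 5.1 applies.

(i) We have $\rho(e)=1$ and $\Phi(e,\theta_0)=f(e)/\theta_0$. So $(y^0,\theta_0)\in\mathcal N(\beta)$ by (5). Since $R_f=o(\alpha)$, Lemmas 5.2 and 5.3 show that every iteration is well defined.

Suppose that $\theta_k$ stays bounded away from zero. By Proposition 5.1(ii), the points $y^k$ lie in a compact subset of $\operatorname{int}\mathcal K$. The directions are bounded, and $\nabla f$ is uniformly continuous near this set. Hence there is $\bar\alpha\in(0,1]$, independent of $k$, such that (12) holds for all $\alpha\le\bar\alpha$. Then $\alpha_k\ge\bar\alpha/2$ for all $k$, which forces $\theta_k\to0$. This is a contradiction.

(ii) and (iii) follow from Proposition 5.1(ii)–(iv), applied to convergent subsequences where necessary.

(iv) Assumption 4.5 and Lemma 5.2 give
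$$\|R_f\|_y^*\le\lambda\chi\alpha^2\theta\rho^2\beta^2/4=\theta\rho^2\lambda\alpha^2\beta/128 .$$
So (12) holds whenever $\lambda\alpha\le16$, and hence $\alpha_k\ge\min\{1,8/\lambda\}$. This proves the bound on $\theta_k$.

Since $1/\eta=2048\chi^{3/2}\sqrt\vartheta$, the stated number of iterations achieves $\theta_k\le\varepsilon/(N(2+R)^2)$. If then $\rho_k\le2+R$, the first alternative follows from (10). If (CP) has a solution of norm at most $R$, then (9) gives
$$\rho_k\le\tfrac87\big(1+R\sqrt{\chi/N}\big)\le2+R$$
for every $k$. This justifies the second alternative. ∎

*Proof of Theorem 4.4(i).* We have
$$\nabla_y\Phi=\nabla f(y)/\theta+H(y)+\tfrac2N\nabla F(y)y^T .$$
By (5), the last term maps $d$ to a vector of $|\cdot|_y^*$-norm at most $2\sqrt{\vartheta/N}\,|d|_y=|d|_y/(8\sqrt\chi)$. Lemma 5.2 therefore gives
$$|d|_y\le\tfrac87\sqrt\chi\,|\nabla_y\Phi\,d|_y^*\qquad\text{for all }d.$$
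So the implicit function theorem applies, and $\nabla_y\Phi\,(\theta y')=f(y)/\theta=-G(y)$. By (11),
$$\|\theta y'\|_y\le|\theta y'|_y\le\tfrac87\cdot17\chi\sqrt\vartheta\le20\chi\sqrt\vartheta.\qquad∎$$

### 5.3 The model with $n$ homogenizing variables

*Proof of Theorem 4.3.* Adding the two products in (7) gives
$$b_ix_i+b_i't_i=q_i:=a_i+a_i' .$$
So $x$ and $t$ are bounded, and
$$t_i=\frac{q_i}{b_iy_i+b_i'},\qquad u_i=\frac{\theta a_i'(b_iy_i+b_i')}{q_i}.\tag{13}$$
Eliminating $s_i=\theta a_i/(t_iy_i)$ leaves
$$f_i(y)+\theta\gamma_i(y_i-h_i)=\frac{\theta\varphi_i}{y_i},\tag{14}$$
where
$$\gamma_i=\frac{a_i'b_i^2}{q_i^2},\qquad\varphi_i=\frac{a_ib_i'^2}{q_i^2},\qquad h_i=\frac{(a_i-a_i')b_i'}{a_i'b_i}.$$
Conversely, each positive solution of (14) gives a solution of (7) through (13).

In studying (14), we may assume $\gamma_i=1$, by multiplying $y_i$ and $h_i$ by $\sqrt{\gamma_i}$ and dividing $f_i$ by $\sqrt{\gamma_i}$. This preserves the $P_*(\kappa)$ property, solvability, supports, and the positivity of $\Delta$.

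(i) Take $\rho^2=\min_i\varphi_i$ and $F(y)=-\sum_i(\varphi_i/\rho^2)\log y_i$. Lemma 2.4, applied to $f-\theta h$, shows that (14) has a unique positive solution. Put $v:=f(y)+\theta(y-h)$, so that $y_iv_i=\theta\varphi_i$. By (1) and (B4), $y$ stays in a compact subset of $\Re^n_{++}$ when $\theta$ ranges over a compact subinterval of $(0,\infty)$. With uniqueness, this gives continuity. By (2), $\theta\|y\|$ is bounded on $(0,1]$, and by (13) so is $u$.

(ii) If $(\hat y,\hat v)$ solves (CP), then (2) bounds $y$. So $t$ is bounded away from zero, and $s$ is bounded. Limit points of $(y,v)$ solve (CP), because $v-f(y)\to0$ and $y^Tv\to0$. In the original scaling, $s_i/t_i-f_i(y)\to0$, so these are the solutions named in the theorem.

By (1), for some constant $C$,
$$\hat y_iv_i+y_i\hat v_i\le C\theta=Cy_iv_i/\varphi_i .$$
Hence $\hat y_i\le Cy_i/\varphi_i$ and $\hat v_i\le Cv_i/\varphi_i$. This proves maximal complementarity.

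If (CP) has no solution, then $y$ is unbounded along every sequence $\theta_k\to0$, because a limit point would solve (CP). So $\|y\|\to\infty$, and $\min_it_i\to0$ by (13).

(iii) We have $\Delta\le\theta\|y-h\|$, while (2) gives $\limsup_{\theta\to0}\theta\|y\|\le\sqrt\chi\,\Delta$. Now use (13). ∎

When $a=a'=b=b'=e$, equation (14) becomes
$$f_i(y)=\mu(1/y_i-y_i),\qquad\mu:=\theta/4 .\tag{15}$$
For the infeasible monotone map $f(y)=(-1-y_2,\ y_1)$, it gives $y_1>1/\mu$ and then $y_2<\mu^2$. Since $x_2<2y_2$, we get $s_2=\theta/x_2>8/\theta$. So the trajectory (7) is unbounded in this case.

*Proof of Theorem 4.4(ii).* The construction is in the spirit of the exponential examples for pivoting and regularization paths in [9, 7]. Number the coordinates $0,\dots,n-1$. Define affine functions of $w\in\Re^n$ by
$$\zeta_0=w_0-37,\qquad\zeta_k=6\zeta_{k-1}-12w_k-1,$$
$$L_0=w_0-45,\qquad L_k=w_k-\zeta_{k-1}+\tfrac12\qquad(k\ge1).$$
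Put $\pi_k=60^{n-k}$ and $c_0=r_0=\pi_0$. For $k\ge1$, put $c_k=\pi_k/3$ and $r_k=3\pi_k$. Define $f$ by $y_k=c_kw_k$ and $f_k(y)=r_kL_k(w)$. All coefficients have $O(n)$ bits.

The linear part of $L$ is unit lower triangular, with $|L_{kj}|\le2\cdot6^{k-j}$. In the variables $\tilde w_k=\pi_kw_k$, the quadratic form of the linear part of $f$ is
$$\|\tilde w\|^2+\sum_{j<k}L_{kj}60^{j-k}\tilde w_k\tilde w_j\ \ge\ \Big(1-2\sum_{l\ge1}10^{-l}\Big)\|\tilde w\|^2=\tfrac79\|\tilde w\|^2 .$$
So $f$ is strongly monotone.

For $\mu\in[\frac18,\frac14]$, equation (15) reads
$$(1+\mu)w_0-45=\frac\mu{\pi_0^2w_0},\qquad\Big(1+\frac\mu9\Big)w_k-\Big(\zeta_{k-1}-\frac12\Big)=\frac\mu{\pi_k^2w_k}\quad(k\ge1).$$
The first equation gives $\zeta_0<0$ at $\mu=\frac14$, and $\zeta_0>1$ at $\mu=\frac18$. The second is quadratic in $w_k$, and its positive root satisfies
$$\frac{[\zeta_{k-1}-\frac12]_+}{1+\mu/9}\le w_k\le[\zeta_{k-1}-\tfrac12]_++\frac{\sqrt\mu}{\pi_k}.$$
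Hence $|w_k-[\zeta_{k-1}-\frac12]_+|\le\frac1{72}$ whenever $\zeta_{k-1}\in[0,1]$. Consequently, $\zeta_k<0$ when $\zeta_{k-1}\in\{0,1\}$, and $\zeta_k>1$ when $\zeta_{k-1}=\frac12$.

Call an interval of values of $\mu$ a *$k$-crossing* if $\zeta_k$ equals $0$ at one endpoint and $1$ at the other. By the intermediate value theorem, a $0$-crossing exists, and every $(k-1)$-crossing contains two $k$-crossings with disjoint interiors. So there are $2^{n-2}$ crossings of index $n-2$ with disjoint interiors.

On each of them, $w_{n-1}$ is at most $\frac1{72}$ at one endpoint and at least $\frac{35}{72}$ at the other. The total variation of $\log y_{n-1}$ is therefore at least $2^{n-2}\log35>2^{n-1}$. ∎

## 6 Concluding remarks

The closing section of [11] asks for homogeneous algorithms for $P_0$ and $P_*$ problems over cones. Theorems 4.2 and 4.6 provide one for the Cartesian $P_*(\kappa)$ class, without symmetry of the cones.

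Several questions remain. Our trajectory needs an upper bound on $\kappa$, whereas (7) does not. We do not know whether the exponent $3/2$ in Theorem 4.6 can be lowered to the exponent $1$ of the length bound in Theorem 4.4. Finally, our estimates depend on a finite $\kappa$ and do not cover general $P_0$ functions.
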